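# An efficient approximation scheme for congruency-constrained cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the congruency-constrained minimum cut problem, we are given an undirected graph with nonnegative edge weights and seek a lightest cut whose number of vertices is congruent to $r$ modulo $m$. Nägele and Zenklusen gave a randomized approximation scheme for constant $m$, whose running time on $n$-vertex graphs contains the factor $n^{O(m\log m/\varepsilon)}$. We remove both $m$ and $\varepsilon$ from the exponent of $n$, and we remove the randomness. Our algorithm finds a $(1+\varepsilon)$-approximate solution in time $(2m/\varepsilon)^{O(m/\varepsilon)}$ times a fixed polynomial in the input size, and it allows vertex labels from any abelian group of order $m$. In particular, the problem has a PTAS for moduli up to $O(\log n/\log\log n)$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no exact algorithm runs in time $f(m)\cdot n^{O(1)}$, and no scheme like ours exists for general symmetric submodular functions given by a value oracle. The proof decomposes the graph into well-connected blocks, and then uses splitting-off to compress the light cuts of each block into a short list.

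**Keywords** Minimum cuts · Congruency-constrained optimization · Parameterized approximation · Splitting off · Tree packing

**Mathematics Subject Classification** 90C27 · 90C35 · 68Q25 · 68W25

## 1 Introduction

Global minimum cuts, minimum $s$–$t$ cuts and minimum odd cuts can all be described by one congruence on the vertices of a cut. Nägele and Zenklusen [19] studied the problem obtained by allowing an arbitrary modulus, motivated in part by the role of such constraints in integer programs with bounded subdeterminants [3]. We consider the following version, in which the residues come from any finite abelian group.

> **Congruency-Constrained Minimum Cut (CCMC):** The input consists of an undirected graph $G=(V,E)$, weights $w\colon E\to\mathbb Q_{\ge0}$, an abelian group $\Gamma$ of order $m$, labels $\gamma\colon V\to\Gamma$, and $r\in\Gamma$. Writing $\gamma(C)=\sum_{v\in C}\gamma(v)$, solve
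> $$\min\{\,w(\delta(C)) \mid \emptyset\subsetneq C\subsetneq V,\ \gamma(C)=r\,\}.$$

The problem of [19] is the case $\Gamma=\mathbb Z_m$, and products of cyclic groups express several simultaneous congruences. We assume that $\Gamma$ is given by its addition table. Throughout, $n=|V|$, the optimal value is $\mathrm{OPT}$, and logarithms are binary.

The main theorem of [19] is a polynomial time randomized approximation scheme for constant $m$. For $\varepsilon<1$, its running time is $\log(w_{\max}/w_{\min})\cdot n^{O(m\log m/\varepsilon)}\cdot2^{O(m^2)}$. Exact algorithms were given for prime powers $m$ [18] and for products of two primes [19]. In all of these, the degree of the polynomial grows with $m$. We show that this growth is unavoidable for exact algorithms, under a standard assumption, but disappears as soon as an arbitrarily small relative error is allowed.

### 1.1 Our results

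Our main result is a deterministic efficient polynomial time approximation scheme (EPTAS) that is also fixed-parameter tractable in the modulus.

**Theorem 1** *There is a deterministic algorithm that, given a (CCMC) instance $\mathcal I$ with a group of order $m$ and $\varepsilon\in(0,1]$, returns a feasible cut of weight at most $(1+\varepsilon)\mathrm{OPT}$ or correctly reports infeasibility. Its running time is*
$$(2m/\varepsilon)^{O(m/\varepsilon)}\cdot|\mathcal I|^{O(1)},$$
*where $|\mathcal I|$ is the encoding length and the hidden constants are absolute.*

For fixed $\varepsilon$, the running time stays polynomial for all $m=O(\log n/\log\log n)$. We are not aware of an earlier scheme with running time $f(m,\varepsilon)\cdot|\mathcal I|^{O(1)}$, even a randomized one restricted to prime moduli.

Two lower bounds complement Theorem 1. The first shows that the error $\varepsilon$ is needed.

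**Theorem 2** *Consider (CCMC) with $\Gamma=\mathbb Z_m$, all labels equal to $1$, and integer weights at most $2n$. Solving it exactly is $\mathrm W[1]$-hard with parameter $m$. Under the Exponential Time Hypothesis, it has no approximation scheme with running time $f(m)\cdot(n/\varepsilon)^{o(m)}$ for a computable function $f$.*

The second shows that Theorem 1 cannot follow from an algorithm for submodular minimization, which is how the exact result for prime powers was obtained.

**Theorem 3** *Let $c<2$, let $m$ be a multiple of $4$, and let $n$ be a multiple of $m$. Suppose that a randomized algorithm $c$-approximates, with probability at least $1/2$, the minimum of every nonnegative symmetric submodular function on $n$ elements over the sets of cardinality $m/2$ modulo $m$. Then it needs at least $\frac14\left(\frac n{4m}\right)^{m/4}-1$ value queries in the worst case.*

A gap remains between Theorems 1 and 2. We do not know whether a running time of $f(m)\cdot(1/\varepsilon)^{O(m)}\cdot|\mathcal I|^{O(1)}$ is possible.

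### 1.2 Further discussion on related results

Padberg and Rao [21] solved the minimum odd cut problem. Nägele, Sudakov, and Zenklusen [18] minimize any submodular function under a congruence with constant prime power modulus, and Mizutani [17] recently treated complements of hierarchical lattices by a related method. Both methods guess elements on either side of an optimal set, which puts the parameter in the exponent of $n$. For unbounded $m$, (CCMC) contains minimum bisection. Khot's hardness result [14] therefore makes a scheme that is polynomial in $m$ unlikely, as observed in [19].

The closest parameterized approximation results concern other cut problems. Feige, Krauthgamer, and Nissim [8] gave a randomized scheme for cutting off exactly $k=O(\log n)$ vertices. For minimum $k$-cut, Lokshtanov, Saurabh, and Surianarayanan [15] obtained a $(1+\varepsilon)$-approximation in time $(k/\varepsilon)^{O(k)}n^{O(1)}$, following work of Gupta, Lee, and Li [12]. Our plan resembles that of [15]: remove very light cuts, find a tree that the optimum crosses only a few times, and run a dynamic program with $(\log n)^{O(k)}$ states. However, they sparsify the graph by sampling edges. Here, vertices of label zero can have arbitrarily low connectivity, and then sampling does not preserve the relevant cuts. We work directly with the cut function on terminals instead.

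Several ingredients come from earlier work. We use two splitting-off theorems in the form stated in [19], and we take from that paper the idea of correcting residues with light cuts. Trees that cross a cut few times go back to Karger [13]; see [1] for terminal versions, called guide trees. Low-congestion trees are due to Räcke [22], and we use the spanning tree version of Andersen and Feige [2]. Trees that are both light and of low average distortion were studied in [4].

### 1.3 Organization of the paper

Section 2 reduces Theorem 1 to the case of well-connected terminals, which is Theorem 4. Section 3 constructs guide trees for this case, and Section 4 uses them to prove Theorem 4. Section 5 contains the proofs of Theorems 2 and 3.

## 2 An overview of our approach

We write $d(S)=w(\delta(S))$. A set $S$ *splits* a set $B$ if $\emptyset\ne S\cap B\ne B$, and it *cuts* an edge if it contains exactly one of its endpoints. When vertices are contracted, their labels are added and parallel edges are merged. We identify vertex sets of a contraction with the corresponding original sets. We often use that $d$ is submodular and *posimodular*, that is, $d(A\setminus B)+d(B\setminus A)\le d(A)+d(B)$.

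Our key technical result handles graphs in which the vertices with nonzero labels are well connected. The other vertices may have arbitrary connectivity.

**Theorem 4** *Let $G$ be a connected graph on at most $n$ vertices, $n\ge2$, with positive integer weights and with labels that vanish outside a set $Q$. Let $\alpha\ge1$ and $k\ge2$ be integers such that $d(S)\ge\alpha/k$ for every $S$ that splits $Q$, and let $\zeta\in(0,1]$. In deterministic time*
$$(mk\log n/\zeta)^{O(k)}\cdot\operatorname{poly}(n,w(E),\alpha),$$
*one can compute a list of vertex sets with the following property. For every $S$ with $d(S)\le\alpha$, the list contains a set $S'$ with $\gamma(S')=\gamma(S)$ and $d(S')\le d(S)+\zeta\alpha$.*

To apply Theorem 4, we partition the vertices into well-connected blocks. The construction ignores the labels. It is a variant, with contractions, of the extreme sets of Watanabe and Nakamura [25].

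**Definition 5** (Block decomposition) Let $\beta>0$. Suppose that $B_1,\dots,B_{i-1}$ have been chosen and that $Q_i=V\setminus(B_1\cup\dots\cup B_{i-1})$ is nonempty. Consider the sets $Y\subseteq V$ that meet $Q_i$, split none of $B_1,\dots,B_{i-1}$, and satisfy $d(Y)\le\beta$. Choose such a set $Y_i$ for which $B_i:=Y_i\cap Q_i$ is inclusion-wise minimal. This process partitions $V$ into *blocks* $B_1,\dots,B_p$.

The set $V$ is always a candidate for $Y_i$. Given a candidate with trace $B$ on $Q_i$, we can look for a smaller trace as follows. For all distinct $u,v\in B$, compute a minimum cut that contains $u$ and avoids $\{v\}\cup(Q_i\setminus B)$, in the graph with the earlier blocks contracted. Hence the decomposition can be found in polynomial time.

Each $Y_i$ consists of $B_i$ and some earlier blocks. Let $G_i$ be the induced graph $G[Y_i]$ with each of these earlier blocks contracted to a vertex, and let $d_i$ be its cut function. If a vertex set $S$ of $G_i$ splits $B_i$, then minimality of $B_i$ gives
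$$d(S)>\beta\qquad\text{and}\qquad d(Y_i\setminus S)>\beta. \tag{1}$$
Since $d(S)+d(Y_i\setminus S)=d(Y_i)+2d_i(S)$, every such $S$ satisfies
$$d_i(S)>\beta/2. \tag{2}$$

A *plan* consists of disjoint index sets $I,J\subseteq[p]$ and a vertex set $S_i$ of $G_i$ for each $i\in I$. Its *label* and its *cost* are
$$\sum_{i\in I}\gamma(S_i\cap B_i)+\sum_{j\in J}\gamma(B_j)\qquad\text{and}\qquad\sum_{i\in I}\big(d_i(S_i)+\beta\big),$$
respectively. The next two lemmas show that plans and cuts are interchangeable up to an error of $O(m\beta)$.

**Lemma 6** *For every $C\subseteq V$, there is a plan with label $\gamma(C)$ and cost at most $d(C)+2m\beta$ such that $|I|<m$ and $d_i(S_i)\le d(C)$ for all $i\in I$.*

*Proof* Let $C_0=C$. If $C$ does not split $B_i$, let $C_i=C_{i-1}$. Otherwise, let $C_i=C_{i-1}\setminus Y_i$ and $S_i=C_{i-1}\cap Y_i$. By induction, $C_i$ splits none of $B_1,\dots,B_i$ and agrees with $C$ on all later blocks.

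Suppose that $C$ splits $B_i$. By (1), we have $d(Y_i\setminus C_{i-1})>d(Y_i)$, so posimodularity yields $d(C_i)\le d(C_{i-1})$. In particular, $d_i(S_i)\le d(C_{i-1})\le d(C)$. Moreover, an edge cut by $C_i$ either belongs to $\delta(Y_i)$, or has both endpoints outside $Y_i$ and is cut by $C_{i-1}$. Therefore
$$d_i(S_i)\le d(C_{i-1})-d(C_i)+\beta. \tag{3}$$

Among the indices of the blocks split by $C$, choose a minimal subset $I$ that gives the same sum of the values $\gamma(C\cap B_i)$ as all these indices together. Any $m$ elements of $\Gamma$ have a nonempty subcollection with sum zero, as one sees from their prefix sums. Hence $|I|<m$. Let $J$ index the blocks contained in $C$. The resulting plan has label $\gamma(C)$. Since $d(C_i)$ is nonincreasing, summing (3) over $I$ bounds its cost by $d(C)+2|I|\beta$. □

**Lemma 7** (Assembly lemma) *Given a plan, one can find in polynomial time a set $C\subseteq V$ that has the same label and whose weight exceeds the cost of the plan by at most $m\beta$.*

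*Proof* Let $\Sigma_i$ be the set of subset sums of the values $\gamma(B_j)$ with $j\le i$ and $j\notin I$. These sets increase from $\Sigma_0=\{0\}$, so $\Sigma_i\ne\Sigma_{i-1}$ for fewer than $m$ indices.

Start with $C=\emptyset$ and process $i=p,p-1,\dots,1$. Before step $i$, we maintain that $C$ splits none of $B_1,\dots,B_i$ and that
$$g_i:=\sum_{j\in J}\gamma(B_j)-\sum_{j>i,\ j\notin I}\gamma(C\cap B_j)\in\Sigma_i.$$
This holds initially. Step $i$ changes $C$ only inside $Y_i$, so it does not affect the blocks already processed.

If $i\in I$, replace $C$ by $(C\setminus Y_i)\cup S_i$. The weight increases by at most $d_i(S_i)+\beta$.

If $i\notin I$, then at least one of $g_i$ and $g_i-\gamma(B_i)$ lies in $\Sigma_{i-1}$. Leave $C$ unchanged if $g_i-\gamma(C\cap B_i)\in\Sigma_{i-1}$. Otherwise replace $C$ by $C\triangle Y_i$, which moves $B_i$ to the other side and increases the weight by at most $\beta$. Either way, the invariant is preserved.

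If $i\notin I$ and $\Sigma_i=\Sigma_{i-1}$, then $\Sigma_{i-1}+\gamma(B_i)=\Sigma_{i-1}$ by finiteness. Both choices then preserve the invariant, and $C$ is left unchanged. Thus we take fewer than $m$ symmetric differences. At the end, $g_0=0$ and $C\cap B_i=S_i\cap B_i$ for all $i\in I$, so $C$ has the label of the plan. □

These lemmas lead to the following algorithm. It optimizes over all subsets of $V$; we exclude $\emptyset$ and $V$ later through the labels.

> **Algorithm 1: Decomposition-Assembly algorithm.**
>
> **Input:** A complete graph with positive integer weights, labels $\gamma$, a target $r$, and integers $\alpha\ge1$ and $k\ge2$.
>
> 1. Compute a block decomposition for $\beta=2\alpha/k$.
> 2. For each $i$, apply Theorem 4 to $G_i$ with $Q=B_i$ and $\zeta=1/k$, after setting the labels outside $B_i$ to zero. Call the resulting list $\mathcal L_i$.
> 3. Find a cheapest plan with label $r$ in which $S_i\in\mathcal L_i$ for all $i\in I$. Stop if there is none.
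> 4. Return the set obtained from this plan by Lemma 7.

**Theorem 8** *Algorithm 1 runs in time $(mk\log n)^{O(k)}\operatorname{poly}(n,w(E),\alpha)$. If some $C^*\subseteq V$ has $\gamma(C^*)=r$ and $d(C^*)\le\alpha$, then it returns a set $C$ with $\gamma(C)=r$ and $d(C)\le d(C^*)+8m\alpha/k$.*

*Proof* Theorem 4 applies in step 2 because of (2). Step 3 is a dynamic program over the blocks, with one state for each element of $\Gamma$. This proves the running time.

Take the plan that Lemma 6 gives for $C^*$, and replace each $S_i$ by its counterpart in $\mathcal L_i$. The label is unchanged, and the cost is now at most $d(C^*)+2m\beta+m\alpha/k$. Lemma 7 adds at most $m\beta$, so the total error is at most $7m\alpha/k$. □

*Proof of Theorem 1* We may assume that $n\ge2$ and that $1/\varepsilon$ is an integer. Try all pairs of distinct vertices $s,t$, and require $s\in C$ and $t\notin C$. As in [19], this can be expressed by labels: pass to $\Gamma\times\mathbb Z_3$, use the second coordinate $1$ for $s$, $2$ for $t$ and $0$ elsewhere, and take the target $(r,1)$. From now on, $m$ and $r$ refer to the enlarged group, and every set with label $r$ is a proper nonempty cut.

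A subset sum computation over the vertices decides feasibility. The same computation over the components formed by the edges of positive weight finds a solution of weight zero if one exists. So assume $\mathrm{OPT}>0$. By trying all values $2^jw(e)$ with $w(e)>0$ and $0\le j\le\lceil\log|E|\rceil$, we may assume that we know $\alpha_0$ with $\mathrm{OPT}\le\alpha_0\le2\,\mathrm{OPT}$.

Let $\xi=\varepsilon\alpha_0/(8n^2)$. Treat missing edges as edges of weight zero, and give every pair $e$ of vertices the weight
$$w'(e)=\big\lfloor\min\{w(e),4\alpha_0\}/\xi\big\rfloor+1=O(n^2/\varepsilon).$$
Let $d'$ be the corresponding cut function. An optimal cut $C^*$ satisfies $\xi d'(C^*)\le\mathrm{OPT}+\varepsilon\alpha_0/8\le2\alpha_0$. Run Algorithm 1 with weights $w'$, with $\alpha=2\alpha_0/\xi=16n^2/\varepsilon$, and with $k=64m/\varepsilon$. By Theorem 8, it returns a feasible $C$ with
$$\xi d'(C)\le\mathrm{OPT}+\varepsilon\alpha_0/8+\varepsilon\alpha_0/4\le(1+\varepsilon)\mathrm{OPT}.$$
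The right-hand side is less than $4\alpha_0$, so $C$ cuts no edge whose weight was capped. Hence $d(C)\le\xi d'(C)$. We return the lightest cut found over all guesses.

Finally, for every $x\ge1$ we have $(\log n)^x\le x^{2x}+O(n)$, as follows by distinguishing whether $\log n\le x^2$. Thus $(mk\log n)^{O(k)}\le(mk)^{O(k)}\cdot n$, which gives the claimed running time. □

## 3 Guide trees through splitting-off and reweighting

For a set $Q$ of *terminals* in a weighted graph, let
$$\nu(U)=\min\{d(S)\mid S\cap Q=U\}\qquad(U\subseteq Q).$$
The function $\nu$ is nonnegative, symmetric and submodular, and $\nu(\emptyset)=0$. It is therefore also subadditive and posimodular. One minimum cut computation yields $\nu(U)$ and a set attaining it.

For the dynamic program, we need a tree that a given light cut crosses only a few times and whose own fundamental cuts are all fairly light.

**Definition 9** (Guide tree) A *guide tree of width $W$* consists of a contraction of $G$, a terminal set in this contraction that contains all vertices of nonzero label, and a tree $T$ on the terminals, such that $\nu(U)\le W$ whenever $U$ is a component of $T$ minus one edge. The edges of $T$ need not be edges of the graph.

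**Theorem 10** *Under the assumptions of Theorem 4, suppose that $|Q|\ge2$. In time $\operatorname{poly}(n,w(E),\alpha)$, one can compute a collection of guide trees of width $W$, where $\alpha\le W=O(k\alpha\log^6n)$, with the following property. For every $S$ with $d(S)\le\alpha$, there is a guide tree in the collection such that $S$ splits none of its contracted sets and cuts at most $2k+2$ edges of its tree.*

We use the following splitting-off results. Part (a) is due to Frank [9], and part (b) is an algorithmic version of a theorem of Lovász [16]. They appear in this form as Theorems 18 and 9 of [19].

**Theorem 11** *Given a graph with nonnegative weights and a set $Q$ of at least two terminals, one can compute in polynomial time a nonnegatively weighted graph $H$ on $Q$ such that $d_H(U)\le\nu(U)$ for all $U\subseteq Q$, and such that a prescribed one of the following two properties holds.*

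*(a) For all distinct $s,t\in Q$, the minimum $s$–$t$ cut values in $H$ and in the given graph are equal.*

*(b) $d_H(\{q\})=\nu(\{q\})$ for all $q\in Q$.*

For a spanning tree $F$ of a multigraph with capacities $c$, let $\operatorname{load}_F(e)$ be the capacity of the cut defined by the two components of $F-e$ if $e\in F$, and zero otherwise. The next lemma is known [2, 22]. We include its short derivation to make clear that it is deterministic.

**Lemma 12** *There is an integer $\rho=O(\log^3n)$, depending only on $n$, with the following property. Given a connected multigraph with at most $n$ vertices, between $2$ and $2n^2$ edges, and positive integer capacities $c$, one can compute in time $\operatorname{poly}(n,c(E))$ a distribution over spanning trees $F$ with $\mathbb E[\operatorname{load}_F(e)]\le\rho\,c(e)$ for every edge $e$.*

*Proof* Elkin, Emek, Spielman, and Teng [7] give a deterministic polynomial time algorithm that, in a connected multigraph with positive edge lengths, finds a spanning tree of average stretch at most $\sigma=O(\log^3n)$. Here the stretch of an edge is the tree distance between its endpoints divided by its length.

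Given prices $y_e>0$, use the lengths $y_e/c(e)$, and replace each edge $e$ by $\lceil|E|\,y_e/y(E)\rceil$ parallel copies. There are at most $2|E|$ copies in total. The tree $F$ found for this multigraph satisfies
$$\sum_e y_e\frac{\operatorname{load}_F(e)}{c(e)}=\sum_e c(e)\operatorname{dist}_F(e)=\sum_e y_e\operatorname{stretch}_F(e)\le2\sigma\,y(E).$$

Let $N=c(E)$ and start with $y\equiv1$. In each of $R=N\lceil\log|E|\rceil$ rounds, compute $F$ and multiply each $y_e$ by $1+\operatorname{load}_F(e)/(Nc(e))$. Each round multiplies $y(E)$ by at most $1+2\sigma/N$. Since $1+x\ge2^x$ on $[0,1]$, summing over the rounds gives
$$\sum_F\frac{\operatorname{load}_F(e)}{Nc(e)}\le\log|E|+\frac{3\sigma R}{N}$$
for every $e$. Hence the uniform distribution on these $R$ trees works with $\rho=\lceil1+3\sigma\rceil$. □

### 3.1 Proof of Theorem 10

Let $H$ be the graph from Theorem 11(a). All its nontrivial cuts have weight at least $\alpha/k$. By the theorem of Nash-Williams and Tutte, $H$ has a fractional packing of spanning trees of value at least $\alpha/(2k)$, and such a packing can be found in polynomial time [11]. Fix $S$ with $d(S)\le\alpha$. Since $d_H(S\cap Q)\le\alpha$, the set $S$ cuts at most $2k$ edges of some tree $T_0$ of the packing.

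Let $M=\rho\alpha$ and $W=4k\rho M$. For every tree $T_0$ of the packing, add the edges of $T_0$ to $G$ as new edges of capacity $M$, and apply Lemma 12. For every tree $F$ in the resulting distribution, let $T$ be the minimal subtree of $F$ that contains $Q$. Declare all vertices of $T$ to be terminals. Then identify, both in $G$ and in $T$, the endpoints of each edge of $T$ whose load exceeds $W$.

The result is a guide tree of width $W$. Indeed, for a remaining edge $e$ of $T$, a component of $F-e$ splits no contracted set and has cut weight at most $W$ in $G$.

Now consider a tree $T_0$ of which $S$ cuts at most $2k$ edges. Let $a$ and $b$ be the total loads of the original edges and of the new edges cut by $S$, respectively. Then $\mathbb E[a]\le\rho\alpha=M$ and $\mathbb E[b]\le2k\rho M$. Thus some $F$ satisfies
$$\frac aM+\frac b{2k\rho M}\le2.$$
For this $F$, every edge cut by $S$ has load at most $W$, so $S$ splits no contracted set. Moreover, every edge of $T$ has load at least $M$, because its fundamental cut splits $Q$ and hence contains an edge of $T_0$. As $a\le2M$, the set $S$ cuts at most two original edges of $T$. It also cuts at most $2k$ new edges. □

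## 4 Short lists of representative terminal sets

In this section, we fix a guide tree of width $W$. We write $Q$ for its terminal set, $T$ for its tree, and $\nu$ for its terminal cut function.

**Theorem 13** *Let $K\ge2$ be an integer and let $0<\eta\le W$. In time $(mKW\log n/\eta)^{O(K)}$ times a polynomial in the input size, one can compute a family $\mathcal F\subseteq2^Q$ with the following property. For every $U\subseteq Q$ that cuts at most $K$ edges of $T$, some $U'\in\mathcal F$ has $\gamma(U')=\gamma(U)$ and $\nu(U')\le\nu(U)+4K\eta$.*

Together with Theorem 10, this completes the proof of Theorem 4.

*Proof of Theorem 4* If $|Q|\le1$, the list consisting of $\emptyset$ and $V$ suffices. Otherwise, apply Theorem 13 with $K=2k+2$ and $\eta=\zeta\alpha/(4K)$ to every guide tree from Theorem 10. For each resulting terminal set $U'$, output a vertex set attaining $\nu(U')$. This set has label $\gamma(U')$, because nonterminals have label zero.

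Given $S$ with $d(S)\le\alpha$, take the guide tree promised for $S$, and let $U$ be the set of its terminals in $S$. Then $\gamma(U)=\gamma(S)$ and $\nu(U)\le d(S)$, so the output contains a suitable $S'$. The running time follows from $W/\eta=O(k^2\log^6n/\zeta)$. □

To prove Theorem 13, we compare partial solutions under all possible choices outside the region where they are defined.

**Definition 14** (Representation) Let $U,U'\subseteq X\subseteq Q$. We say that $U'$ *$\tau$-replaces* $U$ *in* $X$ if $\gamma(U')=\gamma(U)$ and
$$\nu(P\cup U')\le\nu(P\cup U)+\tau\qquad\text{for all }P\subseteq Q\setminus X.$$
A family *$\tau$-represents* another family in $X$ if every member of the second is $\tau$-replaced in $X$ by a member of the first.

Three rules follow directly from the definition.

- Errors add up under successive replacements.
- If $Y\subseteq X$ and $U'$ $\tau$-replaces $U$ in $Y$, then $Z\cup U'$ $\tau$-replaces $Z\cup U$ in $X$ for every $Z\subseteq X\setminus Y$.
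- If $U'$ $\tau$-replaces $U$ in $X$, then so does $X\setminus U'$ for $X\setminus U$, by symmetry of $\nu$.

We use Theorem 11(b) in the following form. Given a partition $\mathcal P$ of $Q$, contract each part and apply the theorem. We obtain a graph $H_{\mathcal P}$ on $\mathcal P$ in which every part $A$ has weighted degree $\nu(A)$, and such that
$$\sum_{A\in\mathcal A}\nu(A)-\nu\Big(\bigcup\mathcal A\Big)\le2\,w_{H_{\mathcal P}}(\mathcal A)\qquad\text{for all }\mathcal A\subseteq\mathcal P. \tag{4}$$
Here $w_{H_{\mathcal P}}(\mathcal A)$ is the total weight of the edges with both endpoints in $\mathcal A$. Empty parts are always omitted, and the statement is trivial if there is only one part.

Finally, we fix the parameters
$$\Delta=2(2K+1)^3\,W/\eta,\qquad B=7+\lceil2\Delta\log n\rceil,\qquad L=2m(2K+2)B^2,\qquad\Lambda=16L^4.$$
All of them are bounded by $(mKW\log n/\eta)^{O(1)}$.

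### 4.1 Compressing laminar families

A family is *laminar* if any two of its members are nested or disjoint.

**Lemma 15** *Let $\nu(X)\le2W$. Given a laminar family of subsets of $X$, one can find in polynomial time a subfamily of at most $L$ sets that $\eta$-represents it in $X$.*

*Proof* Let $O=Q\setminus X$, and define $\psi(U)=\nu(U)+\nu(O)-\nu(U\cup O)$ for $U\subseteq X$. For $U\subseteq U'\subseteq X$ and $P\subseteq O$, submodularity gives
$$\nu(U')-\nu(U)-\big(\psi(U')-\psi(U)\big)\ \le\ \nu(P\cup U')-\nu(P\cup U)\ \le\ \nu(U')-\nu(U). \tag{5}$$
In particular, $\psi$ is nondecreasing, with $\psi(\emptyset)=0$ and $\psi(X)=2\nu(X)\le4W$.

First consider the members with $\psi(U)\le\eta$. By (5), they satisfy
$$\nu(P)+\nu(U)-\eta\le\nu(P\cup U)\le\nu(P)+\nu(U)\qquad\text{for all }P\subseteq O.$$
So it suffices to keep, for each label, one such member of smallest $\nu$-value.

Next, let $U_1,\dots,U_q$ be the minimal members with $\psi(U)>\eta$. They are nonempty and pairwise disjoint. Apply (4) to a partition that has $O,U_1,\dots,U_q$ among its parts. It shows that $\psi(U_i)$ is at most twice the weight of the edge between $O$ and $U_i$. Hence
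$$q\eta\le\sum_i\psi(U_i)\le2\nu(O)\le4W. \tag{6}$$
The members containing a given $U_i$ form a chain, and these $q$ chains cover all members with $\psi(U)>\eta$. Divide each chain into classes according to $\gamma(U)$ and $\lceil\psi(U)/\eta\rceil$. By (5), a set of smallest $\nu$-value in a class $\eta$-replaces every set of that class, so we keep only this set. In total, we keep at most $m(1+(4W/\eta)^2)\le L$ sets. □

The bound on $\sum_i\psi(U_i)$ in (6) is a form of the monogamy inequality for minimum cut functions, which was derived from multiflows in [26].

### 4.2 Compressing unions of few pieces

Pieces chosen from different disjoint sets may interact, so that their union is much cheaper than the sum of their values. The next lemma collects interacting sets into groups. It is a deterministic counterpart of contracting random edges of the split-off graph, as done in [19], and it uses hashing by residues as in [10].

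**Lemma 16** (Grouping lemma) *Let $\mathcal P$ be a partition of $Q$ and let $1\le q\le2K$. One can compute at most $(2B^2)^q$ coarsenings of $\mathcal P$, in polynomial time each, with the following property. Let $\mathcal A\subseteq\mathcal P$ consist of at most $q+1$ parts, each of $\nu$-value at most $2W$. Then, in one of the coarsenings, $\bigcup\mathcal A$ is a union of parts $A_0,\dots,A_\ell$ with*
$$\sum_{a=0}^{\ell}\nu(A_a)-\nu\Big(\bigcup\mathcal A\Big)\le\eta. \tag{7}$$

*Proof* We build a search tree of depth $q$ with root $\mathcal P$, and we output the partitions at all of its nodes. At a node $\mathcal P'$, call an edge of $H_{\mathcal P'}$ *heavy* if its weight exceeds $\eta/(2K+1)^2$. Number the heavy edges with distinct integers from $[n^2]$. For each integer $b\le B$ and each residue modulo $b$, create a child by merging parts along all heavy edges whose number has this residue. There are at most $(2B^2)^q$ nodes.

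Fix $\mathcal A$, and consider a node $\mathcal P'$ at which $\bigcup\mathcal A$ is a union of parts. The root is such a node. If no heavy edge joins two of these parts, then (4) implies (7).

Otherwise, let $e$ be a heavy edge joining two of them. By subadditivity, these parts have total degree at most $2(2K+1)W$, so at most $\Delta$ heavy edges meet them. Consider the absolute differences between the number of $e$ and the numbers of the other heavy edges that meet them. Their product is positive and at most $n^{2\Delta}<2^B$. Since $\operatorname{lcm}(1,\dots,B)\ge2^B$ for $B\ge7$ [20], some $b\le B$ does not divide this product. The residue class of $e$ modulo $b$ then contains none of these other edges.

In the corresponding child, $\bigcup\mathcal A$ is still a union of parts, and their number has dropped by one. This can happen at most $q$ times, so we reach a node satisfying (7). □

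**Lemma 17** *Let $R_1,\dots,R_p$ be disjoint nonempty subsets of $Y\subseteq Q$, where $\nu(Y)\le2W$ and $\nu(R_i)\le2W$ for all $i$. Let $1\le q\le2K$ and $0\le t\le2K$. Suppose that we are given families $\mathcal G_{i,h}\subseteq2^{R_i}$ with $|\mathcal G_{i,h}|\le\Lambda^h$ for $0\le h\le t$. Consider all sets*
$$\bigcup_{i\in I}U_i\qquad\text{with}\quad|I|\le q,\quad U_i\in\mathcal G_{i,h_i},\quad\sum_{i\in I}h_i\le t. \tag{8}$$
*A family of at most $L^q\Lambda^t$ sets that $\eta$-represents them in $Y$ can be computed in time $L^q\Lambda^t$ times a polynomial.*

*Proof* Let $O=Q\setminus Y$. Apply Lemma 16 to the partition consisting of $O$, the sets $R_i$, and the rest of $Y$. We treat each coarsening as follows.

Let $A_0$ be its part containing $O$, with $A_0=\emptyset$ if $O=\emptyset$. Skip the coarsening unless $A_0\setminus O$ is a union of at most $q$ sets $R_i$. Call any other part *small* if it is a union of at most $q$ sets $R_i$. For $A=A_0$ or $A$ small, let $\mathcal U(A)$ consist of the sets of the form (8) that use only indices $i$ with $R_i\subseteq A$. This family contains $\emptyset$ and has at most $(t+2)^q\Lambda^t$ members.

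For each $g\in\Gamma$, choose one set $Z_A\in\mathcal U(A)$ for every small part $A$, such that $\sum_A\gamma(Z_A)=g$ and $\sum_A\nu(Z_A)$ is minimum. This is a dynamic program over the small parts with $m$ states. If such a choice exists, let $Z_g=\bigcup_AZ_A$, and output $U_0\cup Z_g$ for all $U_0\in\mathcal U(A_0)$. Over all coarsenings, we output at most $(2B^2)^qm(t+2)^q\Lambda^t\le L^q\Lambda^t$ sets.

To prove correctness, let $U$ be as in (8). Take the coarsening that Lemma 16 provides for $\mathcal A=\{O\}\cup\{R_i\mid i\in I\}$. Its parts within $\bigcup\mathcal A$ are $A_0$ and some small parts $A_1,\dots,A_\ell$. Given $P\subseteq O$, let $D_a=(P\cup U)\cap A_a$ for $0\le a\le\ell$.

By submodularity, the quantity $\sum_a\nu(D_a)-\nu(\bigcup_aD_a)$ does not decrease when one set $D_a$ is enlarged to $A_a$. Enlarging all of them in turn and using (7) gives
$$\sum_{a=0}^\ell\nu(D_a)\le\nu(P\cup U)+\eta.$$
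Let $U_0=U\cap A_0$ and $g=\gamma(U\setminus A_0)$. The sets $D_1,\dots,D_\ell$, together with $\emptyset$ for all other small parts, are a feasible choice in the dynamic program for $g$. By subadditivity,
$$\nu(P\cup U_0\cup Z_g)\le\nu(D_0)+\sum_{a=1}^\ell\nu(D_a)\le\nu(P\cup U)+\eta.$$
The set $U_0\cup Z_g$ has label $\gamma(U)$ and does not depend on $P$, so it $\eta$-replaces $U$. □

### 4.3 Proof of Theorem 13

**Clusters.** Root $T$, and let $Q_v$ be the vertex set of the subtree rooted at $v$. Then $\nu(Q_v)\le W$ for all $v$. As in the heavy path decomposition [23], join each nonleaf vertex to one child with a largest subtree. This partitions $Q$ into paths, which we call *spines*. The *level* of a spine is the number of nonspine edges between it and the root, and it is at most $\log n$. Halve each spine recursively down to single vertices. All subpaths arising in this way, including the spines themselves, are called *segments*.

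Consider a segment with top vertex $u$. Let $D$ be the subtree of the spine vertex immediately below the segment, or $D=\emptyset$ if there is no such vertex. The *cluster* of the segment is $Y=Q_u\setminus D$, and we write $D_Y=D$. There are $O(n)$ clusters, and $Q$ is one of them. Each cluster $Y$ induces a subtree of $T$, and $\nu(Y)\le2W$ by posimodularity.

Each cluster has *pieces*, which are disjoint smaller clusters.

- If the segment has at least two vertices, the pieces are the clusters of its two halves.
- If the segment is a single vertex $v$, the pieces are the sets $Q_c$ for the children $c$ of $v$ that are not on its spine. We call $v$ the *center* of the cluster.

The *type* of a cluster consists of the level of its spine and the depth of its segment in the halving. There are at most $(2+\log n)^2\le L$ types.

Distinct spines of one level have disjoint subtrees. If $Y'$ and $Y$ have the same type and $Y'$ lies below $Y$ on the same spine, then $Y'\cup D_{Y'}\subseteq D_Y$. Consequently, for any choice of sets $Z_Y\subseteq Y$ over clusters $Y$ of one type,
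$$\text{the family of all }Z_Y\text{ and the family of all }Z_Y\cup D_Y\text{ are both laminar.} \tag{9}$$

**The induction.** Let $\varphi(0)=0$ and $\varphi(j)=2j-1$ for $j\ge1$. For $j=1,\dots,K$ and every cluster $X$, we construct a family $\mathcal F_j(X)\subseteq2^X$ with the following two properties.

(i) $|\mathcal F_j(X)|\le\Lambda^{\varphi(j)}$.

(ii) $\mathcal F_j(X)$ $2\varphi(j)\eta$-represents, in $X$, the subsets of $X$ that cut exactly $j$ edges of $T[X]$.

The union of $\{\emptyset,Q\}$ and the families $\mathcal F_j(Q)$ then satisfies Theorem 13. Assume that the families have been constructed for all smaller values of $j$.

**Step 1: cuts that branch at a cluster.** Let $Y$ be a cluster with pieces $R_1,\dots,R_p$. We say that $U\subseteq Y$ *branches at* $Y$ if it cuts exactly $j$ edges of $T[Y]$ and no single piece contains all these edges.

Put $\mathcal G_{i,0}=\{R_i\}$ and $\mathcal G_{i,\varphi(j')}=\mathcal F_{j'}(R_i)$ for $1\le j'<j$, and let all other families $\mathcal G_{i,h}$ be empty. For $s=1,\dots,\varphi(j)$, apply Lemma 17 with $q=s+1$ and $t=\varphi(j)-s$. Let $\mathcal B_j(Y)$ consist of all the resulting sets and their complements in $Y$. Then
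$$|\mathcal B_j(Y)|\le2\sum_{s\ge1}L^{s+1}\Lambda^{\varphi(j)-s}\le4L^2\Lambda^{\varphi(j)-1}. \tag{10}$$

We claim that $\mathcal B_j(Y)$ $(2\varphi(j)-1)\eta$-represents, in $Y$, all sets $U$ that branch at $Y$. By complementation, we may assume that $U$ avoids the center of $Y$, if there is one. Let $I=\{i\mid U\cap R_i\ne\emptyset\}$, let $j_i<j$ be the number of edges of $T[R_i]$ cut by $U$, and set
$$s=\varphi(j)-\sum_{i\in I}\varphi(j_i).$$

First, $s\ge1$. Indeed, if at least two of the $j_i$ are positive, then $\sum_i\varphi(j_i)\le2j-2$. Otherwise, $\sum_i\varphi(j_i)\le\varphi(j-1)$.

Second, $|I|\le s+1$. If $Y$ has no center, this follows from $|I|\le2$. If it has a center, let $q_0$ and $q_1$ count the indices $i\in I$ with $j_i=0$ and $j_i>0$, respectively. For an index of the first kind, $R_i\subseteq U$, so $U$ cuts the edge between $R_i$ and the center. Thus $\sum_i\varphi(j_i)\le2(j-q_0)-q_1$, and hence $s\ge2q_0+q_1-1\ge|I|-1$.

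Now replace each $U\cap R_i$ with $j_i>0$ by its representative in $\mathcal F_{j_i}(R_i)$. The total error is at most $2(\varphi(j)-1)\eta$. The resulting set has the form (8) with $q=s+1$ and $t=\varphi(j)-s$. Lemma 17 adds an error of $\eta$, which proves the claim.

**Step 2: forgetting where the cut branches.** Fix a cluster $X$, and number the members of each $\mathcal B_j(Y)$ arbitrarily as $Z_{Y,1},Z_{Y,2},\dots$. For every type and every index $\ell$, form the two families
$$\{Z_{Y,\ell}\}_Y\qquad\text{and}\qquad\{Z_{Y,\ell}\cup(X\cap D_Y)\}_Y,$$
where $Y$ ranges over the clusters of that type with $Y\subseteq X$ and $|\mathcal B_j(Y)|\ge\ell$. By (9), both families are laminar. Compress each of them using Lemma 15, and let $\mathcal F_j(X)$ consist of all the resulting sets and their complements in $X$. By (10),
$$|\mathcal F_j(X)|\le2\cdot2\cdot L\cdot4L^2\Lambda^{\varphi(j)-1}\cdot L=\Lambda^{\varphi(j)},$$
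which is (i).

For (ii), let $U\subseteq X$ cut exactly $j$ edges of $T[X]$. Starting from $X$, pass to a piece as long as some piece contains all these edges. We reach a cluster $Y$ such that $U\cap Y$ branches at $Y$.

The set $X\setminus Y$ is the union of $X\cap D_Y$ and $X\setminus(Y\cup D_Y)$. Each of these two sets is an intersection of subtrees of $T$, so it is connected or empty. Therefore $U$ splits neither of them. After complementing $U$ in $X$ if necessary, we may assume that $U\setminus Y$ is either $\emptyset$ or $X\cap D_Y$.

Replace $U\cap Y$ by its representative in $\mathcal B_j(Y)$. The resulting set belongs to one of the laminar families above, and Lemma 15 adds an error of $\eta$. The total error is at most $2\varphi(j)\eta$, which is (ii).

Every family in the construction has at most $\Lambda^{2K}$ members, and the total time is $\Lambda^{O(K)}$ times a polynomial in the input size. This proves Theorem 13. □

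## 5 Limits to further improvement

The first lower bound adapts the standard reduction from Clique to the problem of cutting off $k$ vertices [6].

*Proof of Theorem 2* Consider an instance of $k$-Clique with at least $k$ vertices. Let $m=2k$ and $r=k$. Add isolated vertices until the number $N$ of vertices satisfies $N+1\equiv0\pmod m$. Give all edges weight $1$, and add a vertex $t$ that is joined to each other vertex $v$ by an edge of weight $2N-\deg(v)$. All labels are $1$.

Feasibility is invariant under complementation, so we may restrict attention to cuts $C$ that avoid $t$. If $e(C)$ denotes the number of edges inside $C$, then
$$d(C)=2N|C|-2e(C).$$
Feasible cuts with $|C|=k$ have weight at most $2Nk$. All other feasible cuts have $|C|\ge3k$ and weight more than $3Nk$. Hence $\mathrm{OPT}=2Nk-k(k-1)$ if and only if there is a $k$-clique, which proves $\mathrm W[1]$-hardness.

For $\varepsilon=1/(2Nk+1)$, every $(1+\varepsilon)$-approximate solution is optimal. A scheme with running time $f(m)(n/\varepsilon)^{o(m)}$ would therefore decide $k$-Clique in time $f(2k)N^{o(k)}$. This contradicts the Exponential Time Hypothesis [5]. □

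The second lower bound hides a random set, in the manner of Svitkina and Fleischer [24].

*Proof of Theorem 3* Let $m=4h$, and let $R$ be a uniformly random subset of size $2h$ of the ground set $V$. Consider the matroid rank functions
$$\operatorname{rk}_0(S)=\min\{|S|,\,2h\}\qquad\text{and}\qquad\operatorname{rk}_R(S)=\min\{|S|,\ |S\setminus R|+h,\ 2h\}.$$
Define $f_0(S)=\operatorname{rk}_0(S)+\operatorname{rk}_0(V\setminus S)-2h$, and define $f_R$ from $\operatorname{rk}_R$ in the same way. Both functions are nonnegative, symmetric and submodular. Every feasible set $S$ has $f_0(S)=2h$, whereas $R$ is feasible and $f_R(R)=h$.

If $\operatorname{rk}_R(S)\ne\operatorname{rk}_0(S)$, then $|S\cap R|>h$ and $|S\setminus R|<h$, so in particular $|S|<3h$. For a fixed set $S$, this event has probability at most $\binom{3h}h(2h/n)^h\le(16h/n)^h$. Thus
$$\Pr[f_R(S)\ne f_0(S)]\le2(16h/n)^h.$$

Fix the random choices of the algorithm, and count its output as one additional query. Its runs on $f_0$ and $f_R$ agree until it queries a set on which the two functions differ. Such a query is necessary for success on $f_R$, because a $c$-approximate solution has value less than $2h$. By the union bound, success with probability $1/2$ requires at least $\frac14(n/(16h))^h$ queries, including the output. □
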